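\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathsf E}
\def\P{\mathsf P}
\def\G{\mathbb G}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cO{\mathcal O}
\def\cU{\mathcal U}
\def\uH{\underline H}
\def\um{\underline m}
\def\eps{\varepsilon}

\title[Optimal dividends in general equilibrium]{Optimal Dividends in General Equilibrium:\\ the Stochastic Discount Factor and its Short Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve de Finetti's dividend problem in general equilibrium. A continuum of firms, with independent Brownian surpluses of positive drift, pay dividends at unrestricted rates until ruin. They discount by the marginal utility of a household that consumes the aggregate dividend. The household's preferences are time-additive and strictly concave, satisfy growth conditions, and are driven by an arbitrary macroeconomic noise independent of the firms' own shocks. We prove that there is exactly one equilibrium. In it, all firms reflect their surplus at a common barrier adapted to the macroeconomic noise.

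Under locally uniform Inada conditions we prove that a short rate exists, even if the shocks are merely measurable in time: the discount factor is a positive local martingale times $\exp(-\int_0^tR_s\,ds)$, with $R\ge0$. Under the same conditions the barrier is locally $\frac12$-H\"older continuous at positive times, and the risk-neutral short rate cannot be a Cox--Ingersoll--Ross process satisfying Feller's condition.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Problem}
Bandini, De Angelis, Ferrari and Gozzi \cite{BDFG} find the optimal dividend policy of a firm whose surplus is a Brownian motion with drift and whose discount rate is a function of an independent Cox--Ingersoll--Ross (CIR) process. They interpret the discount factor as a market deflator that carries macroeconomic risk, and they take it as given. When all firms react to interest rates, however, their payouts change what shareholders consume, and hence change the deflator. We ask which stochastic discount factor is consistent with the dividends it induces, and whether it is generated by a short rate at all.

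We consider a continuum of de Finetti firms owned by a representative household, whose marginal utility $u_c(t,c)$ is exposed to macroeconomic shocks. Given a discount factor $\gamma$, each firm maximizes $\E\int\gamma\,dD$ over cumulative dividends $D$ paid until ruin. In equilibrium aggregate dividends flow at a rate $c_t$, and $\gamma_t=u_c(t,c_t)$. This is a mean field game of singular control with absorption and common noise. The players interact through the time derivative of their average control, and no Markov structure is assumed.

\subsection{Methodology and Results}
We first study an auxiliary problem without prices: which aggregate dividend flows can the firms deliver? Every deliverable continuous flow can be obtained by taking money only from the richest firms, that is, by a barrier strategy (Proposition \ref{prop:agg}). The deliverable flows form a convex set, although ruin makes the problem of a single firm non-convex. This leads to the first of our three results.

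\smallskip\noindent
\emph{Existence and uniqueness} (Theorem \ref{thm:eq}). Under the concavity and growth conditions of Assumption \ref{ass:u}, and for any macroeconomic filtration independent of the firms' shocks, there is a unique equilibrium. All firms use one barrier, which is adapted to that filtration.

\smallskip\noindent
\emph{Existence of a short rate} (Theorem \ref{thm:rate}). If the Inada conditions of Assumption \ref{ass:inada} also hold, then
\[
\gamma_t=M_t\,e^{-\int_0^tR_sds},\qquad M\text{ a positive local martingale},\quad R\ge0,
\]
and the barrier is locally $\frac12$-H\"older continuous on $(0,\infty)$.

\smallskip\noindent
\emph{Exclusion of CIR rates} (Theorem \ref{thm:cir}). Under both assumptions, $R$ is never a CIR process satisfying Feller's condition under the risk-neutral measure.

\smallskip
The second result is the main one. Take $u(t,c)=\Theta_te^{-\delta t}\log c$, where $\Theta$ is any progressively measurable process with values in $[1,2]$. If consumption were a constant endowment, the discount factor would be proportional to $\Theta_te^{-\delta t}$, which need not be a semimartingale. It is easy to see that the firms' ability to store cash makes $\gamma$ a supermartingale. It is much less obvious that its compensator is absolutely continuous, since every firm pays dividends on a set of times of Lebesgue measure zero.

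The proof has three parts. Market clearing bounds the aggregate dividend rate above and below, which makes the barrier $\frac12$-H\"older (Proposition \ref{prop:reg}). An entropy estimate then shows that a Brownian motion run backward in time hits the barrier at a time with an absolutely continuous law (Proposition \ref{prop:ac}). Finally, this law measures the cost, in extra bankruptcies, of paying dividends slightly earlier. If interest accrued on a null set of times, the firms could collect it at a negligible cost.

\subsection{Related Literature}
The problem of one firm goes back to \cite{deF}, and its Brownian version to \cite{JS,RS}. Exogenous random interest rates are studied in \cite{AGRS,JP,Eis} and in \cite{BDFG}, which is our starting point. The link between dividends and a reflected Brownian motion with creation, used in Lemma \ref{lem:conc}, is due to De Angelis and Ekstr\"om \cite{DE}.

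Finding a competitive equilibrium through a planner is classical; see \cite{LP} and, for singular controls, \cite{BK}. Mean field games with singular controls are treated in \cite{FH,DFFN}, and games with absorption and common noise in \cite{BC}. We are not aware of a result that covers the present model. In exchange economies a short rate is usually obtained from It\^o endowments and smooth utilities \cite{DZ}, and equilibrium bond prices can have singular components \cite{KLS}.

The discrete scheme of Section \ref{sec:flows}, and the order it preserves, are modelled on those used for free boundary problems in \cite{CDGP}. The compactness argument for barriers follows Anulova \cite{An}. Parabolic measure on a $\frac12$-H\"older curve can be singular \cite{KW}, so Proposition \ref{prop:ac} needs more than the regularity of the barrier. That proposition is a local, one-dimensional counterpart of what follows by combining \cite{BHMN} with \cite{LM}; we give a short direct proof. Theorem \ref{thm:cir} is close in spirit to the singularity results of \cite{BN} for Brownian motion reflected on a Brownian path.

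\subsection{Plan of the paper}
Section \ref{sec:setting} defines equilibrium. Section \ref{sec:aux} treats the auxiliary problem, and Section \ref{sec:sol} proves the two main theorems. Section \ref{sec:final} discusses the CIR model and gives an explicit example.

\section{Problem Setting and a Preliminary Uniqueness Result}\label{sec:setting}

\subsection{Problem Formulation and Assumptions}
Macroeconomic information is a filtration $\G=(\cG_t)$ on a probability space $(\Omega^0,\P^0)$. A second filtered space $(\Omega^1,\P^1)$ describes a typical firm. It carries a Brownian motion $B$ and an integrable initial surplus $\zeta>0$, known at time zero. Both filtrations satisfy the usual conditions. We work on the product space, with the product measure $\P$ and the augmented product filtration. Integration over $\Omega^1$ is denoted by $\E^1$ and represents the average over firms. For processes, ``a.e.'' refers to $d\P\otimes dt$.

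Let $X_t=\zeta+\mu t+\sigma B_t$, with $\mu,\sigma>0$. A \emph{strategy} is an adapted, nondecreasing, right-continuous process $D$ with $D_{0-}=0$ that equals $X_\tau$ from the ruin time $\tau=\inf\{t:D_t\ge X_t\}$ onwards. The surplus and the aggregate dividends are
\[
Z_t=X_{t\wedge\tau}-D_t,\qquad C^D_t=\E^1[D_t].
\]
A \emph{barrier} is a lower semicontinuous function $b:[0,\infty)\to[0,\infty]$, or a $\G$-optional process with such paths. Its \emph{barrier strategy} is the right-continuous process
\begin{equation}\label{eq:L}
L_t=\sup_{s\le t}(X_s-b_s)^+,
\end{equation}
stopped at ruin.

The household values a dividend rate $c$ by $\cU(c)=\E\int_0^\infty u(t,c_t)\,dt$, where $u(\cdot,c)$ is $\G$-progressive for each $c>0$.

\begin{assumption}\label{ass:u}\leavevmode
\begin{itemize}
\item[(i)] $u(t,\cdot)$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$. At $c=0$, both $u$ and $u_c$ are defined as limits.
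\item[(ii)] For all constants $c,\eps>0$, the processes $u(t,c)$ and $\sup_{x>0}[u(t,x)-\eps x(1+t)^{-2}]$ are $d\P\otimes dt$-integrable.
\item[(iii)] If $c\ge0$ is progressive and $u(t,c_t)^-$ is integrable, then so is $u(t,c_t/2)^-$.
\end{itemize}
\end{assumption}

The next assumption is used only where stated.

\begin{assumption}\label{ass:inada}
Almost surely, for every $T<\infty$,
\[
\lim_{c\downarrow0}\inf_{t\le T}u_c(t,c)=\infty,\qquad \lim_{c\uparrow\infty}\sup_{t\le T}u_c(t,c)=0.
\]
\end{assumption}

\begin{remark}
Let $v$ be a power or logarithmic utility and $\delta>0$. Let $\Theta>0$ and $y\ge0$ be progressive, with $\Theta$, $1/\Theta$ and $y$ bounded. Then $u(t,c)=\Theta_te^{-\delta t}v(y_t+c)$ satisfies Assumption \ref{ass:u}. If the outside income $y$ vanishes, Assumption \ref{ass:inada} holds as well.
\end{remark}

\begin{definition}
An \emph{equilibrium} consists of a $\G$-optional process $\gamma$ with values in $[0,\infty]$ and a strategy $D$ such that
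\begin{itemize}
\item[(i)] $\E\int_{[0,\infty)}\gamma\,dD'\le\E\int_{[0,\infty)}\gamma\,dD<\infty$ for every strategy $D'$;
\item[(ii)] $C^D_t=\int_0^tc_s\,ds$ for a $\G$-progressive process $c$, and $\gamma_t=u_c(t,c_t)$ a.e.
\end{itemize}
\end{definition}

By concavity, (ii) implies that a household which owns the firms and trades at the state prices $\gamma$ chooses to consume exactly the aggregate dividend.

Our assumptions are unaffected by a change of the units of time and money. From now on we therefore take
\[
\mu=1,\qquad\sigma^2=2.
\]

\subsection{Uniqueness of Prices}

\begin{proposition}\label{prop:uniq}
Under Assumption \ref{ass:u}, any two equilibria have the same $c$ and the same $\gamma$, a.e.
\end{proposition}

\begin{proof}
By Fubini's theorem, $\E\int\gamma\,dD=\E\int\gamma\,dC^D$. For two equilibria, condition (i) gives $\E\int\gamma(c-c')dt\ge0$ and $\E\int\gamma'(c'-c)dt\ge0$, all terms being finite. Hence $\E\int(u_c(t,c)-u_c(t,c'))(c-c')dt\ge0$, and strict concavity forces $c=c'$.
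\end{proof}

\section{An Auxiliary Problem: Delivering a Given Dividend Flow}\label{sec:aux}

In this section the macroeconomic scenario is fixed. Strategies are defined on $\Omega^1$, barriers are deterministic, and we write $\E$ for $\E^1$. With a strategy we associate
\[
m_t=\E[Z_t],\qquad H(t,z)=\E[Z_t\wedge z],\qquad G(t,z)=\E[(Z_t-z)^+]=m_t-H(t,z).
\]
The right derivative $H_z(t,0)$ is the probability of survival up to time $t$, so
\begin{equation}\label{eq:m}
m_t=\E\zeta+\int_0^tH_z(s,0)\,ds-C^D_t .
\end{equation}
Set $\cN=\partial_t-\partial_{zz}+\partial_z$. It\^o's formula for $\int\varphi(t,z)(Z_t-z)^+dz$, with $\varphi$ a test function, gives
\begin{equation}\label{eq:G}
\cN G=-C^D(dt,z)\quad\text{in the sense of distributions on }(0,\infty)^2 .
\end{equation}
Here $C^D(dt,z)$, which lies between $0$ and $dC^D_t$, is the part of aggregate dividends taken from levels above $z$. A lump sum that moves the surplus from $x$ to $x'$ is regarded as taken from the levels in $(x',x)$. If $C^D$ is continuous, then $t\mapsto Z_t$ is continuous in $L^1$, so $H$ and $G$ are jointly continuous.

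\subsection{Feasible Flows and Barrier Strategies}\label{sec:flows}
Let $P_t$ be the semigroup of $x+t+\sqrt2B_t$ absorbed at zero, and let $f_y(x)=x\wedge y$.

\begin{lemma}\label{lem:conc}
For $t,y>0$, the function $P_tf_y$ is bounded, nondecreasing and concave, and vanishes at zero.
\end{lemma}

\begin{proof}
Boundedness and the value at zero are clear. The derivative $g=(P_tf_y)'$ solves $g_t=g_{xx}+g_x$, with $g_x+g=0$ at $x=0$. By the Feynman--Kac formula,
\[
g(t,x)=\E\big[e^{\ell^x_t}1_{\{\xi^x_t<y\}}\big],
\]
where $\xi^x_t=x+t+\sqrt2B_t+\ell^x_t$ is reflected at zero with regulator $\ell^x$. As $x$ increases, $\xi^x_t$ increases and $\ell^x_t$ decreases. So $g$ is nonnegative and nonincreasing in $x$.
\end{proof}

It follows that
\[
Q_th(y)=\int_0^\infty h(z)\,\big(-(P_tf_y)''(z)\big)\,dz
\]
defines a positive linear operator on bounded functions. Since $P_tf_y(x)=\int(x\wedge z)(-(P_tf_y)''(z))dz$, this operator describes the evolution of $H$ while no dividends are paid.

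A \emph{flow} is a continuous nondecreasing function $C$ with $C_0=0$. It is \emph{feasible} if $C=C^D$ for some strategy $D$. We characterize feasibility in two ways.

The first uses inequalities. Consider functions $\um_t\ge0$ and $\uH(t,z)$, where $\uH(t,\cdot)$ is bounded, continuous, zero at $z=0$, and has a right derivative there which is bounded and measurable in $t$. We call $(\uH,\um)$ a \emph{lower solution} for $C$ if, for all $s<t$ and $z\ge0$,
\begin{itemize}
\item[(L1)] $\uH(0,z)\le\E[\zeta\wedge z]$, $\ \um_0\le\E\zeta$, and $\uH(s,z)\le\um_s$;
\item[(L2)] $\uH(t,\cdot)\le Q_{t-s}\uH(s,\cdot)$;
\item[(L3)] $\um_t-\um_s\le\int_s^t\uH_z(r,0)\,dr-(C_t-C_s)$.
\end{itemize}

The second uses a discrete scheme. The \emph{$n$-th scheme} pays dividends only at the times $t_k=k2^{-n}$, $k\ge1$. At $t_k$ it cuts the surplus down to the level $b^n_{t_k}$ for which the expected payment is $C_{t_k}-C_{t_{k-1}}$. It \emph{fails} if this amount exceeds the mean surplus. We put $b^n=\infty$ whenever no payment is due, so the scheme is the barrier strategy of $b^n$. Its function $H^n$ evolves by $Q$ between grid times. At $t_k$ it is replaced by $H^n\wedge m^n_{t_k}$, where $m^n_{t_k}$ is the mean surplus after the payment.

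\begin{proposition}\label{prop:agg}
For a flow $C$ the following are equivalent:
\begin{itemize}
\item[(a)] $C$ is feasible;
\item[(b)] $C$ has a lower solution;
\item[(c)] none of the schemes ever fails.
\end{itemize}
In that case $C$ is delivered by a barrier strategy whose function $H$ dominates that of every strategy delivering $C$. Its barrier can be taken to be
\begin{equation}\label{eq:b}
b_t=\sup\{z\ge0:G(t,z)>0\},\qquad \sup\varnothing=0,
\end{equation}
and $G(t,z)$ is a measurable function of the restriction of $C$ to $[0,t]$.
\end{proposition}

\begin{proof}
\emph{Step 1: (a) implies (b).} For any strategy, $Z_t$ is at most the surplus obtained by paying nothing after time $s$. This is (L2) for $H$, and (L3) follows from \eqref{eq:m}. So $(H,m)$ is a lower solution.

\emph{Step 2: (b) implies (c).} Suppose that $H^n\ge\uH$ and $m^n\ge\um$ at time $t_{k-1}$. By (L2) and positivity of $Q$, we have $H^n\ge\uH$ up to time $t_k$, before the payment. In particular $H^n_z(\cdot,0)\ge\uH_z(\cdot,0)$ on this interval. By \eqref{eq:m} and (L3), the mean surplus before the payment is at least $\um_{t_k}+C_{t_k}-C_{t_{k-1}}$. The payment is therefore possible and leaves $m^n_{t_k}\ge\um_{t_k}\ge\uH(t_k,\cdot)$, so the cut preserves $H^n\ge\uH$. By induction the scheme never fails, and
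\begin{equation}\label{eq:dom}
H^n\ge\uH\quad\text{at all times.}
\end{equation}

\emph{Step 3: (c) implies (a).} Along a subsequence, the epigraphs of $b^n$ converge in the sense of Kuratowski to the epigraph of a barrier $b$. Let $L^n$ and $L$ be given by \eqref{eq:L}, with ruin times $\tau^n$ and $\tau$. Since $X$ is continuous,
\[
\limsup_nL^n_{s_n}\le L_s\quad\text{whenever }s_n\to s,\qquad \liminf_nL^n_s\ge L_{s-}.
\]
If $t<\tau$, the first inequality and compactness of $[0,t]$ give $\tau^n>t$ for large $n$. If $t>\tau$, the strong Markov property gives almost surely some $s\in(\tau,t)$ with $X_s<X_\tau=L_\tau$. The second inequality then gives $\tau^n\le s$ for large $n$. Hence $\tau^n\to\tau$ a.s.

The total dividend at ruin is $X_{\tau^n}$. So the stopped strategies satisfy $D^n_t\to D_t$ and $Z^n_t\to Z_t$ a.s., for all but countably many $t$. These variables are dominated by $\sup_{s\le t}|X_s|$. Thus $C^D_t=C_t$ for these $t$, and by right-continuity for all $t$.

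\emph{Step 4: the remaining claims.} By Step 1, \eqref{eq:dom} and continuity, the limit $H$ dominates the function $H$ of every strategy delivering $C$. All subsequential limits therefore have the same $H$, and the whole sequence $H^n(\cdot,z)$ converges to $H(\cdot,z)$ in $L^1_{\rm loc}$. The schemes depend measurably on the past of $C$, and $H$ is continuous, so the measurability claim follows.

Let $T^*=\inf\{t:b_t=0\}$. For $0<t<T^*$, the barrier is bounded away from zero on $[0,t]$. Before ruin,
\[
Z_t=X_t\wedge\inf_{s\le t}(b_s+X_t-X_s).
\]
Fix $y<b_t$. If $X_s-\zeta$ is uniformly close to $Ns$ on $[0,t]$, with $N$ large, then the firm survives and, by lower semicontinuity, $Z_t>y$. This event has positive probability. As $Z_t\le b_t$, we obtain \eqref{eq:b} on $(0,T^*)$. Finally, $D_0=0$ and all firms are ruined by time $T^*$. Redefining $b$ by \eqref{eq:b} at $0$ and from $T^*$ onwards therefore leaves the strategy unchanged. The new $b$ is lower semicontinuous because $G$ is continuous.
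\end{proof}

\begin{corollary}\label{cor:set}\leavevmode
\begin{itemize}
\item[(i)] The feasible flows form a convex set.
\item[(ii)] A flow $C$ is feasible if $C\le C^D$ for some strategy $D$.
\item[(iii)] If the flows $\int_0^\cdot c^j\,dt$ are feasible and $c^j\to c$ a.e., then $\int_0^\cdot c\,dt$ is feasible.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take convex combinations of lower solutions. For (ii), use the lower solution $(H,m+C^D-C)$. For (iii), fix $n$ and a finite number of grid times. The payment vectors for which the scheme does not fail form a compact set, because the scheme depends continuously on the payments. This set is stable under decreasing the payments, because $Q$ and the cut preserve order. Fatou's lemma on each grid interval now shows that $\int c\,dt$ satisfies (c).
\end{proof}

In the rest of this section $C$ is feasible, and $b,m,H,G$ refer to the barrier strategy of Proposition \ref{prop:agg}. Let
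\[
\cO=\{(t,z)\in(0,\infty)^2:G(t,z)>0\}=\{t>0,\ 0<z<b_t\}.
\]
All dividends are taken from levels above $b_t$. By \eqref{eq:G}, $G+C$ is therefore a smooth solution of $\cN(G+C)=0$ in $\cO$.

\begin{lemma}\label{lem:rigid}
If a strategy $D'$ delivers $C$ and has $m'\equiv m$, then it is the barrier strategy.
\end{lemma}

\begin{proof}
The function $w=H-H'=G'-G$ is continuous and nonnegative, and \eqref{eq:G} gives $\cN w\ge0$ in $\cO$. Moreover $w(t,0)=0$. By \eqref{eq:m} the two survival probabilities agree, so $w_z(t,0)=0$.

Let $(t,y)\in\cO$, and choose $0<t'<t<t''$ with $b>y$ on $[t',t'']$. On $[t',t'']\times[0,y]$, the function $w$ dominates the solution of $\cN h=0$ with the same parabolic boundary values. If $w(t,y)>0$, Hopf's lemma gives $w_z(t'',0)>0$, which is false. So $G'=G$ in $\cO$. Hence $Z'_t\le b_t$ a.s., for every $t$.

Apply this to countably many times $s$ for which the points $(s,b_s)$ are dense in the graph of $b$. By right-continuity we get $D'\ge L$ before the ruin time of $D'$. Thus $Z'\le Z$. The means agree, so $Z'=Z$ and $D'=D$.
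\end{proof}

\subsection{Regularity of the Barrier}
In this subsection and the next we assume that
\begin{equation}\label{eq:c}
dC=c\,dt,\quad\text{with $c$ and $1/c$ bounded on bounded intervals.}
\end{equation}
Then $m_t>0$ and $b_t>0$ for all $t$. Put $F=-G_z\in[0,1]$ and $p=G_{zz}\ge0$. Both are annihilated by $\cN$ in $\cO$. The right-hand side of \eqref{eq:G} is locally bounded, so interior parabolic estimates show that $F$ is continuous on $(0,\infty)^2$. It vanishes where $G$ does. The letter $K$ denotes constants that may change from line to line.

\begin{proposition}\label{prop:reg}
Assume \eqref{eq:c}. On every compact interval $I\subset(0,\infty)$, the barrier is finite and $\frac12$-H\"older continuous. There are $K,d_0>0$ such that, for $t\in I$ and $0<d:=b_t-z<d_0$,
\begin{equation}\label{eq:bounds}
d/K\le F\le Kd,\qquad 1/K\le p\le K,\qquad |Fp_z|\le K .
\end{equation}
\end{proposition}

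\begin{proof}
Take $0<t_0<t_1$ with $I\subset(t_0,t_1)$, and let $0<c_1\le c\le c_2$ on $[0,t_1]$.

\emph{Step 1: $b$ is bounded.} The function
\[
\bar G=\tfrac{c_1}4\big((N+t-z)^+\big)^2+\tfrac{c_1}2(t_0-t)^+
\]
satisfies $\cN\bar G\ge-c_1$. For large $N$ it dominates $G$ on $\{t=0\}$ and on $\{z=0,\ t\le t_1\}$. Since $\cN G\le-c_1$ where $G>0$, the function $(G-\bar G)^+$ is a bounded subsolution with zero boundary values, and so it vanishes. Hence $b\le\bar b:=N+t_1$ on $[t_0,t_1]$. Convexity of $G$ gives $G\le\bar bF$ there.

\emph{Step 2: $F^2$ is comparable to $G$.} We use the maximum principle on $[t_0,t_1]\times(0,\bar b]$, and write $s=t-t_0$. Time derivatives of $C$ are understood as limit points of left difference quotients, which lie in $[c_1,c_2]$.

Let $W=sF^2-2KG$. For large $K$ it is nonpositive at $s=0$, near $z=0$, and outside $\cO$. At a positive maximum, $W_z=0$ gives $sp=K$. Then
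\[
0\le\cN W=F^2-2sp^2+2Kc\le1-2K^2/t_1+2Kc_2,
\]
which is false for large $K$. So $sF^2\le2KG$.

Now let $W=F^2-2\eps sG$. Where $W<0$, the inequality $G\le\bar bF$ gives $0<G<2\eps s\bar b^2$. For small $\eps$ this excludes a neighbourhood of $z=0$. At a negative minimum, $W_z=0$ gives $p=\eps s$. Then
\[
0\ge\cN W=-2p^2-2\eps G+2\eps sc\ge2\eps s\,(c_1-\eps t_1-2\eps\bar b^2),
\]
which is false for small $\eps$. So $F^2\ge2\eps sG$.

Thus $-\partial_z\sqrt G$ is bounded above and away from zero on $(0,b_t)$, locally uniformly in $t\in(t_0,t_1)$. It follows that $G$ is comparable to $(b_t-z)^2$ and $F$ to $b_t-z$.

\emph{Step 3: H\"older continuity.} The process $(Z-z)^++D$ is a submartingale. Hence
\[
G(t,b_{t+h})\le G(t+h,b_{t+h})+c_2h=c_2h .
\]
Also $G(t+h,b_t)\le\E[(Z_t+X_{t+h}-X_t-b_t)^+]\le Kh$, by the quadratic upper bound on $G(t,\cdot)$ and the positive lower bound on $b_t$. The quadratic lower bound on $G$ turns these two estimates into $|b_{t+h}-b_t|\le K\sqrt h$.

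\emph{Step 4: bounds on $p$.} By Step 3, there is $a>0$ such that $|b_r-b_t|\le d/4$ when $|r-t|\le2ad^2$. Interior estimates for $F$ give $p\le K$ and $|p_z|\le K/d$ at $(t,z)$. For a large constant $N'$, Step 2 gives
\[
F(t-ad^2,b_t-N'd)-F(t-ad^2,b_t-d)\ge d .
\]
So $p\ge1/N'$ at some point of $\{t-ad^2\}\times[b_t-N'd,b_t-d]$. Harnack's inequality for $p$ in $(t-2ad^2,t+2ad^2)\times(b_t-2N'd,b_t-d/2)$ yields $p(t,z)\ge1/K$.
\end{proof}

\subsection{Absolute Continuity of the Exit Law}
For $(t,z)\in\cO$, run $Y_r=z-r+\sqrt2B_r$ backward in time, until
\[
\vartheta=\inf\{r\le t:Y_r\notin(0,b_{t-r})\}.
\]
Let $\omega^{t,z}$ be the law of $t-\vartheta$ on the event that $\vartheta<t$ and the exit is through the barrier.

\begin{proposition}\label{prop:ac}
Under \eqref{eq:c}, every $\omega^{t,z}$ is absolutely continuous.
\end{proposition}

\begin{proof}
Fix the starting point $(t_*,z_*)$. In the coordinate $x=z-t$, the operator $-\cN$ becomes $\cH=\partial_{xx}-\partial_t$, and $Y$ has no drift. Let $\theta$ be a smooth function supported in a small neighbourhood of a point of the barrier at a time in $(0,t_*)$. It suffices to prove absolute continuity where $\theta\ne0$.

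\emph{Step 1: smooth approximation.} For small $\eps$ and on the relevant time interval, \eqref{eq:bounds} shows that the upper boundary of $\cO_\eps=\{F>\eps\}$ is a smooth curve. We work in $\cO_\eps$ and rename $F-\eps$ as $F$. On the support of $\theta$ we still have $p=-F_x$, $1/K\le p\le K$ and $|Fp_x|\le K$. All constants below are independent of $\eps$.

Let $w(t,x)$ be the density of the backward motion killed on leaving $\cO_\eps$. It solves $w_t+w_{xx}=0$. On the support of $\theta$ it is at most $K$, is smooth up to the curve, and vanishes on the curve. The time of exit through the curve has density $k=-w_x$, which is positive by Hopf's lemma. So $g=\log(w/F)$ is smooth up to the curve, where it equals $\log(k/p)$.

Write $\langle f\rangle=\iint\theta^2wf\,dx\,dt$. For smooth $\varphi$, Green's formula gives $\int\theta^2\varphi k\,dt=\iint w\,\cH(\theta^2\varphi)$, the first integral being along the curve. Therefore
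\begin{equation}\label{eq:green}
\Big|\int\theta^2\varphi k\,dt-\langle\cH\varphi\rangle\Big|\le K\langle\varphi_x^2\rangle^{1/2}+K\iint_{\operatorname{supp}\theta}w|\varphi| .
\end{equation}

\emph{Step 2: three bounded test functions.} Let $q=Fp_x$, so that $\cH q=-2pp_{xx}$ and $Fp_{xx}=q_x+pp_x$. Then
\begin{align*}
\cH(p^2)&=2p_x^2,\\
\cH(q^2)&=2q_x^2-4pp_x(q_x+pp_x),\\
\cH(q/p^2)&=-2p_{xx}/p-4q_xp_x/p^3+6qp_x^2/p^4 .
\end{align*}
The functions $p^2$, $q^2$ and $q/p^2$ are bounded, and $\int k\,dt\le1$. Applying \eqref{eq:green} to them in turn gives
\begin{equation}\label{eq:three}
\langle p_x^2\rangle\le K,\qquad\langle q_x^2\rangle\le K,\qquad|\langle(\log p)_{xx}\rangle|\le K .
\end{equation}

\emph{Step 3: the entropy bound.} We have $\cH g=2w_{xx}/w-(w_x/w)^2+p^2/F^2$ and $w_x=wg_x-pw/F$. These give
\begin{align*}
w\,\cH g&=2(wg_x)_x-wg_x^2-2p_xw/F,\\
(wp_x/p)_x&=w(\log p)_{xx}+wg_xp_x/p-p_xw/F .
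\end{align*}
Eliminating the singular term $p_xw/F$, we find
\[
w\,\cH g=2\big(w(g_x+p_x/p)\big)_x-wg_x^2-2wg_xp_x/p-2w(\log p)_{xx}.
\]
Multiply by $\theta^2$ and integrate the first term by parts. There is no boundary term, because $w=0$ on the curve. By \eqref{eq:three} and the Cauchy--Schwarz inequality,
\[
\langle\cH g\rangle\le-\langle g_x^2\rangle+K\langle g_x^2\rangle^{1/2}+K .
\]
Moreover $w|g|\le K(1+|\log F|)$ on the support of $\theta$, and this has a bounded integral since $p\ge1/K$. Now \eqref{eq:green} with $\varphi=g$ gives
\[
\int\theta^2k\log(k/p)\,dt\le-\langle g_x^2\rangle+K\langle g_x^2\rangle^{1/2}+K\le K .
\]

The densities $\theta^2k$ are thus uniformly integrable as $\eps\downarrow0$. A path that leaves $\cO$ through the barrier leaves $\cO_\eps$ through the upper curve, and the exit times converge. So $\theta^2\omega^{t_*,z_*}$ is dominated by a weak limit of the measures $\theta^2k\,dt$. Such a limit is absolutely continuous by the Dunford--Pettis theorem.
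\end{proof}

\section{Solution to the equilibrium problem}\label{sec:sol}

We return to the random economy and apply Section \ref{sec:aux} for almost every $\omega^0\in\Omega^0$. Let $\cK$ be the set of $\G$-progressive processes $c\ge0$ such that $\int_0^\cdot c\,dt$ is almost surely feasible. By Proposition \ref{prop:agg}, each $c\in\cK$ is delivered by a barrier strategy. Its barrier \eqref{eq:b} is $\G$-predictable, because $G$ is continuous and adapted.

\subsection{Existence and Uniqueness}

\begin{theorem}\label{thm:eq}
Under Assumption \ref{ass:u} there is an equilibrium $(\gamma,D)$. The process $\gamma$ is unique a.e., and $D$ is unique up to indistinguishability. The aggregate dividend rate maximizes $\cU$ over $\cK$, and $D$ is the barrier strategy of a $\G$-predictable barrier $b$.
\end{theorem}

\begin{proof}
\emph{Step 1: the planner's optimum.} If every firm pays at rate $1/2$, a positive fraction of firms is never ruined. By Corollary \ref{cor:set}(ii), $\cK$ then contains a constant $c_0>0$. By \eqref{eq:m}, every $c\in\cK$ satisfies $\int_0^\infty c_t(1+t)^{-2}dt\le\E\zeta+1$. Assumption \ref{ass:u}(ii) now shows that $\sup_\cK\cU$ is finite.

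By Koml\'os' theorem and concavity, there is a maximizing sequence $c^j$ that converges a.e. Its limit $c$ belongs to $\cK$ by Corollary \ref{cor:set}. The processes $u(t,c^j_t)-\eps c^j_t(1+t)^{-2}$ have an integrable upper bound, so Fatou's lemma gives
\[
\limsup_j\cU(c^j)\le\cU(c)+\eps(\E\zeta+1)\quad\text{for all }\eps>0 .
\]
Hence $c$ is a maximizer. Let $C=\int_0^\cdot c\,dt$, and let $D$ be the barrier strategy delivering $C$.

\emph{Step 2: prices.} Put $\gamma_t=u_c(t,c_t)$ and take $c'\in\cK$. As $\eps$ decreases from $1/2$ to $0$, the quotients $[u(t,c+\eps(c'-c))-u(t,c)]/\eps$ increase to $\gamma(c'-c)$. They are bounded below by $2[u(t,c/2)-u(t,c)]$, which is integrable by Assumption \ref{ass:u}(iii). Monotone convergence, used first with $c'=0$, gives
\begin{equation}\label{eq:foc}
\E\int_0^\infty\gamma c'\,dt\le\E\int_0^\infty\gamma c\,dt<\infty,\qquad c'\in\cK .
\end{equation}
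Taking $c'=c_0$ shows that $\gamma$ is integrable. We replace $\gamma$ by the optional projection of $\liminf_n2^n\int_t^{t+2^{-n}}\gamma_s\,ds$. This changes it only on a null set.

Let $D'$ be any strategy, and set $C^{D'}=0$ at negative times. The rate $c'_t=(C^{D'}_t-C^{D'}_{t-h})/h$ belongs to $\cK$ by Corollary \ref{cor:set}(ii). By \eqref{eq:foc} and Fubini's theorem,
\begin{equation}\label{eq:smooth}
\E\int_{[0,\infty)}\Big(\frac1h\int_t^{t+h}\gamma_s\,ds\Big)dC^{D'}_t\le\E\int\gamma\,dD .
\end{equation}
Let $h=2^{-n}\to0$. Fatou's lemma and optional projection give $\E\int\gamma\,dD'\le\E\int\gamma\,dD$. So $(\gamma,D)$ is an equilibrium.

\emph{Step 3: uniqueness.} Let $D'$ be another equilibrium strategy. By Proposition \ref{prop:uniq} it delivers $C$, so $H'\le H$ and $m'\le m$. Fix $t_0$, and let $\Delta=m_{t_0}-m'_{t_0}\ge0$, which is $\cG_{t_0}$-measurable. Consider the pair equal to $(H,m)$ before $t_0$ and to
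\[
\big(H',\ m'+\Delta\,(t_0+1-t)^+\big)
\]
from $t_0$ onwards. It is a lower solution for the flow with rate $c+\Delta1_{[t_0,t_0+1]}$. Since $c$ maximizes $\cU$ and $u$ is strictly increasing, $\Delta=0$ a.s. Thus $m'\equiv m$, and Lemma \ref{lem:rigid} gives $D'=D$.
\end{proof}

\subsection{Existence of a Short Rate}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:u} and \ref{ass:inada} hold, and let $\gamma$ be the version of the equilibrium discount factor constructed above. Then
\[
\gamma_t=M_t\exp\Big(-\int_0^tR_s\,ds\Big),\qquad t\ge0,
\]
where $M$ is a strictly positive $\G$-local martingale and $R\ge0$ is $\G$-predictable with locally integrable paths. The equilibrium barrier is positive, finite and locally $\frac12$-H\"older continuous on $(0,\infty)$.
\end{theorem}

\begin{proof}
\emph{Step 1: $\gamma$ is a supermartingale.} Since $\gamma$ is finite a.e., $c>0$ a.e. By Corollary \ref{cor:set}(ii), the dividends paid on any progressive set can be postponed by a fixed time $r$. So \eqref{eq:foc} gives, for each $r>0$, that $\E[\gamma_{t+r}|\cG_t]\le\gamma_t$ a.e. Consequently the c\`adl\`ag processes
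\[
\gamma^n_t=\E\Big[2^n\int_t^{t+2^{-n}}\gamma_s\,ds\,\Big|\,\cG_t\Big]
\]
are supermartingales that increase with $n$. Their expectations are bounded, by \eqref{eq:smooth} applied to immediate liquidation. An increasing limit of c\`adl\`ag supermartingales with bounded expectations is a c\`adl\`ag supermartingale \cite[VI.18]{DM}. The limit equals $\gamma$ a.e. It is therefore the limit of the right averages of $\gamma$, and so it is the version chosen above.

A nonnegative supermartingale stays at zero once it or its left limit vanishes. Since $\gamma>0$ a.e., both $\gamma$ and $1/\gamma$ have locally bounded paths. Define $c_t$ for every $t$ by $u_c(t,c_t)=\gamma_t$. Assumption \ref{ass:inada} then gives \eqref{eq:c} almost surely, and Proposition \ref{prop:reg} proves the claims about $b$.

Write $\gamma=\widetilde M-A$, where $\widetilde M$ is a local martingale and $A$ is predictable, nondecreasing and integrable, with $A_0=0$. It remains to show that $dA=a\,dt$ for a predictable $a$. Then $R=a/\gamma_-$ and $M=\gamma\, e^{\int R\,dt}$ have the stated properties.

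\emph{Step 2: reduction to Lipschitz processes.} Suppose that $d\P\otimes dA$ charges a predictable set $E\subset\Omega^0\times(t_1,t_2)$, $t_1>0$, that is null for $d\P\otimes dt$. Approximate $1_E$ in $L^1(d\P\otimes(dt+dA))$, with small summable errors, by adapted $[0,1]$-valued processes that vanish outside $[t_1,t_2]$ and have deterministic Lipschitz constants. Their successive minima form a decreasing sequence $\psi^n$ of such processes. Its limit $\psi^\infty$ vanishes a.e., but exceeds $1/2$ on a set of positive $d\P\otimes dA$-measure.

Define $\eta_t=\E^1[1-e^{-Z_t}]$. By It\^o's formula, $\eta'=-e^{-b}c$. Moreover
\begin{equation}\label{eq:eta}
0<\eta_t\le1\wedge b_t\wedge m_t,\qquad H(t,\eta_t/4)\ge\eta_t^2/4,
\end{equation}
where the last bound follows from $x\wedge y\ge y(1-e^{-x})$ for $y\le1$. We shall reach a contradiction by proving that
\begin{equation}\label{eq:goal}
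\E\int\eta^2(\psi^\infty-\tfrac12)^+dA=0 .
\end{equation}

\emph{Step 3: a test function.} Let $t_3=t_2+1$. Set $\Psi^n(t,z)=\int\psi^n\,d\omega^{t,z}$ in $\cO$. Extend it by $\psi^n_t$ for $z\ge b_t$, and by zero for $z\le0$ or $t\le0$. This function is adapted, takes values in $[0,1]$, and solves $\cN\Psi^n=0$ in $\cO$. It is continuous, because every point of a $\frac12$-H\"older curve is regular for Brownian motion.

By Proposition \ref{prop:ac}, $\Psi^n\downarrow0$ in $\cO$. By interior estimates, $\Psi^n_z\to0$ locally uniformly there. By Dini's theorem, $\sup_z\Psi^n(t,z)\to0$ whenever $\psi^\infty_t=0$. This covers almost every $t$, and also $t=t_3$.

Let $\Psi^{n,\delta}(t,z)$ be a smooth average of $\Psi^n(t-r,z-y)$ over $r\in(0,\delta^3)$ and $y\in(\delta,2\delta)$. It is still adapted. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. On $[0,t_3]$ define
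\[
v=\eta^2\chi(z/\eta)\Psi^{n,\delta},\qquad\varphi=\eta^2(\psi^n-\tfrac12)^+,\qquad\kappa_t=\int_0^t\frac4{\eta_s^2}\sup_{z\le b_s}(\cN v)^-(s,z)\,ds,
\]
and put $j_t=\psi^n_t\vee\sup_z\Psi^{n,\delta}(t,z)\le1$.

Fix $\omega^0$ and $n$, and let $\delta$ be small. By continuity of $\Psi^n$,
\begin{equation}\label{eq:above}
v(t,z)\ge\varphi_t\quad\text{for }z\ge b_t-\delta .
\end{equation}
By H\"older continuity of $b$, we have $\cN\Psi^{n,\delta}=0$ for $\eta_t/4\le z\le b_t$. So only derivatives of $\eta^2\chi(z/\eta)$ contribute to $\kappa$, and
\[
\limsup_{\delta\to0}\kappa_{t_3}\le K\int_{t_1}^{t_3}\Big(\sup_z\Psi^n+\sup_{\eta/4\le z\le\eta/2}|\Psi^n_z|\Big)dt,
\]
where $K$ depends on $\omega^0$ but not on $n$. Hence
\begin{equation}\label{eq:small}
\lim_{n\to\infty}\limsup_{\delta\to0}\,(\kappa_{t_3}+4j_{t_3})=0\quad\text{a.s.}
\end{equation}

\emph{Step 4: a feasible perturbation.} We pay the amount $\eps\varphi$ in advance, and compensate by giving up a fraction $\eps\kappa$ of the firms. Let $0<\eps\le1/10$. Let $T$ be the minimum of $t_3$ and the first time at which one of the inequalities
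\begin{equation}\label{eq:T}
\kappa<1,\qquad\eps|\varphi'|\le\frac c2,\qquad\eps\sup_z|\cN v|\le\frac c2,\qquad\eps(\varphi-v)\le\frac G2\ \text{ for all }z
\end{equation}
fails. Here we use locally bounded progressive versions of the time derivatives, so $T$ is a stopping time. Put $\lambda=1-\eps(\kappa_T+4j_T)$, and define
\[
(\uH,\ \um,\ c^\eps)=
\begin{cases}
\big((1-\eps\kappa)H-\eps v,\ \ (1-\eps\kappa)m-\eps\varphi,\ \ (1-\eps\kappa)c+\eps\varphi'\big),&t<T,\\
(\lambda H,\ \lambda m,\ \lambda c),&t\ge T.
\end{cases}
\]
We claim that $(\uH,\um)$ is a lower solution for $\int c^\eps dt$, so that $c^\eps\in\cK$.

By \eqref{eq:eta} and \eqref{eq:T}, we have $c^\eps\ge0$, $\um\ge0$ and (L1). By \eqref{eq:eta}, $v\le4jH$ and $\varphi\le4jm$, so $\uH$ and $\um$ can only jump downwards at $T$. Since $v$ vanishes near $z=0$, (L3) follows from \eqref{eq:m}.

For (L2), fix $t$ and $y$, and let $g_r=P_{t-r}f_y$ for $r<t$. Primes on $g_r$ denote space derivatives. Dividends are paid continuously and at the level $b_r$, so It\^o's formula gives
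\[
\frac d{dr}Q_{t-r}H(r,\cdot)(y)=\frac d{dr}\E^1[g_r(Z_r)]=-c_rg_r'(b_r).
\]
For $r<T$, integration by parts, the definition of $\kappa$ and \eqref{eq:T} give
\[
\frac d{dr}Q_{t-r}v(r,\cdot)(y)=\int_{\eta_r/4}^\infty(\cN v)(-g_r'')\,dz\ge-\kappa_r'\,\frac{\eta_r^2}4\,g_r'(\eta_r/4)-\frac{c_r}{2\eps}\,g_r'(b_r).
\]
By concavity of $g_r$ and \eqref{eq:eta},
\[
\E^1[g_r(Z_r)]\ge g_r'(\eta_r/4)H(r,\eta_r/4)\ge\frac{\eta_r^2}4\,g_r'(\eta_r/4).
\]
Since $1-\eps\kappa\ge1/2$, these three relations show that $r\mapsto Q_{t-r}\uH(r,\cdot)(y)$ is nonincreasing before $T$. It is also nonincreasing at and after $T$, and its limit as $r\uparrow t$ is at least $\uH(t,y)$. This proves (L2), and hence the claim.

\emph{Step 5: conclusion.} Inserting $c^\eps$ in \eqref{eq:foc} gives
\[
\E\int_0^T\gamma\,d\varphi\le\E\Big[(\kappa_T+4j_T)\int_0^\infty\gamma c\,dt\Big].
\]
The variable $\int_0^{t_3}\gamma|\varphi'|\,dt$ is integrable, because $|\varphi'|\le|(\psi^n)'|+2c$. Integration by parts and localization, with $\gamma\varphi\ge0$ and $\varphi_0=0$, show that the left-hand side is at least $\E\int_0^T\varphi\,dA$. Therefore
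\[
\E\int_0^T\eta^2(\psi^\infty-\tfrac12)^+dA\le\E\Big[(\kappa_T+4j_T)\int_0^\infty\gamma c\,dt\Big].
\]
If $\kappa_{t_3}<1$ and \eqref{eq:above} holds, then $T=t_3$ for all small $\eps$. Indeed, $c$ is bounded away from zero on $[0,t_3]$, and so is $G$ on $\{t_1\le t\le t_2,\ z\le b_t-\delta\}$. In all cases $\kappa_T+4j_T\le5$. Let $\eps\to0$, then $\delta\to0$, and then $n\to\infty$. Fatou's lemma, \eqref{eq:small} and domination give \eqref{eq:goal}.
\end{proof}

\section{Concluding remarks}\label{sec:final}

\subsection{On the CIR Specification}
Theorem \ref{thm:rate} supports the general form of discounting assumed in \cite{BDFG}. It also restricts the dynamics of the rate, because the barrier found there is too rough to clear the market.

\begin{theorem}\label{thm:cir}
Let Assumptions \ref{ass:u} and \ref{ass:inada} hold. Suppose that $M$ is a martingale, and let $\widetilde\P$ be the risk-neutral measure, with density $M_t/\E M_0$ up to each time $t$. Then it is impossible that $R=\rho_0+r$ a.e., where
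\[
dr_t=k(\theta-r_t)\,dt+\varsigma\sqrt{r_t}\,dW_t,
\]
$W$ is a $(\widetilde\P,\G)$-Brownian motion, and the constants satisfy $\rho_0\ge0$, $\ r_0,k,\theta,\varsigma>0$ and $2k\theta\ge\varsigma^2$.
\end{theorem}

\begin{proof}
Suppose otherwise. We use the following results of \cite[Corollary 3.7, Lemma 3.8, Theorem 3.13, Proposition 3.14 and Section 4]{BDFG}. The optimal dividend problem with this discount rate is solved by the barrier $\beta(r_t)$, where $\beta:(0,\infty)\to(0,\infty)$ is continuous and $\beta(\infty)=0$. Its value function $V(r,z)\ge0$ is $C^1$ with locally bounded second derivatives. It satisfies $V_z\ge1$, with equality exactly for $z\ge\beta(r)$, and
\[
(\mathcal L-\rho_0-r)V=-(\rho_0+r)(z-\beta(r))^+,
\]
where $\mathcal L$ is the generator of $(r,X)$.

The equilibrium strategy $D$ is continuous, by Theorem \ref{thm:rate}. It\^o's formula, justified by mollification as in \cite[Theorem 2.4]{BDFG}, gives for every $t$
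\[
\E V(r_0,\zeta)\ge\widetilde\E\int_0^{t\wedge\tau}e^{-\int_0^sR}\Big[V_z(r_s,Z_s)\,dD_s+R_s(Z_s-\beta(r_s))^+ds\Big].
\]
Since $D$ is optimal, its discounted dividends alone reach the left-hand side as $t\to\infty$. So $Z_s\le\beta(r_s)$ a.e., and $V_z(r_s,b_s)=1$ for $dC$-almost every $s$. By \eqref{eq:b}, positivity of $c$ and continuity, $b_s=\beta(r_s)$ for all $s>0$. Hence $s\mapsto\beta(r_s)$ is locally $\frac12$-H\"older on $(0,\infty)$.

The function $\beta$ is continuous and not constant, so its right derivative cannot vanish everywhere. Thus there are $x,a>0$ and $\ell_n\downarrow0$ with $|\beta(x+\ell_n)-\beta(x)|\ge a\ell_n$. With positive probability $r$ hits $x$ during $[1,2]$. Let $T_n$ be the further time it needs to reach $x+\ell_n$. By Brownian scaling, the conditional probability of $\{T_n\le\eps\ell_n^2\}$ has a positive limit for every $\eps>0$. Blumenthal's zero--one law gives $\liminf_nT_n/\ell_n^2=0$. This contradicts H\"older continuity.
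\end{proof}

\subsection{An Explicit Equilibrium}
Let $u_c(t,c)=e^{-\delta t}c^{-\alpha}$, with $\alpha,\delta>0$. For a constant rate $\rho>0$, let $\bar\beta(\rho)$ be the classical optimal barrier \cite{JS}. Let $g(\rho)>0$ be the principal decay rate of the surplus reflected at $\bar\beta(\rho)$ and killed at zero. The function $g$ is continuous, and $g(0+)=0$ because $\bar\beta(0+)=\infty$. So some $\rho\in(0,\delta)$ solves
\[
\rho+\alpha\,g(\rho)=\delta .
\]
Suppose that $\zeta$ has the corresponding quasi-stationary law. Under the constant barrier, \eqref{eq:m} shows that $c_t$ is proportional to $e^{-g(\rho)t}$, so $u_c(t,c_t)$ is proportional to $e^{-\rho t}$. This is therefore the equilibrium. The interest rate equals the rate of impatience minus relative risk aversion times the default rate.

\subsection{Open Questions}
We have not shown that $M$ is a true martingale or that $R$ is strictly positive. Without Assumption \ref{ass:inada}, Theorem \ref{thm:eq} still holds, but aggregate dividends may stop and our proof that a short rate exists does not apply. It would also be interesting to know whether the economy of the previous subsection approaches the explicit equilibrium from every initial distribution.

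\end{document}
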